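\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\bt}{\bm{\theta}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Sharp Worst-Case Critical Batch Sizes of SGD, Momentum,\\
and Unmodified Adam without Lipschitz Smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The critical batch size of an optimizer minimizes the number of stochastic gradients needed to reach a precision $\epsilon$. Iiduka (2022) estimated it by minimizing an upper bound on a variational inequality measure for continuously differentiable nonconvex losses. We determine the worst case of this measure itself. For SGD and Momentum, we obtain the exact leading constants without assuming bounded iterates. For Adam, we remove the assumption that the second-moment estimate is monotone, and we prove upper and lower bounds that agree up to an absolute constant. They hold for every number of steps, every batch size, all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, and every learning rate $\alpha$ up to a fixed fraction of the scale $D$ of the iterates. In dimension $d$, with variance $\sigma^2$ per coordinate, the critical batch size of Adam has order $1+d^2\sigma^2(\alpha+D^2(1-\beta_2)/\alpha)^2/\epsilon^2$. The best precision that Adam can guarantee is governed by the ratio $(1-\beta_2)/(1-\beta_1)$.

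\section{Introduction}
\subsection{Background}
Neural networks are commonly trained by stochastic gradient descent (SGD) \cite{rm}, the momentum method \cite{polyak}, or Adam \cite{adam}. In experiments, larger batches save steps only up to a point, and this point depends on the optimizer \cite{shallue,zhang19}.

Iiduka \cite{source} studied this effect through the stochastic first-order oracle (SFO) complexity $Kb$, where $K$ is the number of steps and $b$ is the batch size. The loss $f$ is not assumed to have a Lipschitz gradient, and performance is measured by
\begin{equation}\label{vi}
\VI(K,\bt):=\frac1K\sum_{k=1}^K\E\left[\nabla f(\bt_k)^\top(\bt_k-\bt)\right].
\end{equation}
Theorem 3.1 of \cite{source} assumes bounded gradients, bounded iterates and, for Adam, a nondecreasing second-moment estimate. It gives
\begin{equation}\label{old}
\VI(K,\bt)\le C_1/K+C_2/b+C_3,
\end{equation}
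and it shows that the SFO complexity implied by \eqref{old} is smallest at $b=2C_2/(\epsilon-C_3)$. Related bounds appear in \cite{iiduka22}, and the approach has been applied to generative adversarial networks \cite{gan} and to Muon \cite{muon}. In \cite{iiduka21}, a lower and an upper bound on the SFO complexity are minimized separately, and the conclusion about the actual minimizer is conditional on these bounds fitting. Lower bounds on batch-size tradeoffs are known for momentum methods on Gaussian linear regression \cite{morwani}.

The monotonicity assumption comes from Reddi et al.\ \cite{reddi}, who showed that Adam can have linear regret and proposed AMSGrad as a remedy. Alacaoglu et al.\ \cite{alacaoglu} bounded the regret of AMSGrad with constant $\beta_1$. Heilman and Mohanty \cite{heilman} extended the negative result to all $\beta_1,\beta_2$, for projected Adam with vanishing learning rates. Positive results for unmodified Adam include \cite{defossez,wang,zhang26}, which use smoothness, and \cite{liu}, which uses a randomly scaled learning rate and a different notion of stationarity. None of these works determines the worst case of \eqref{vi} as a function of $K$, $b$, and the hyperparameters.

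\subsection{Motivation}
\subsubsection{Hyperparameters close to one and constant learning rate}
Suppose, as in \cite{source}, that $\|\nabla f(\bt_k)\|\le G$ and $\|\bt_k-\bt\|\le\mathrm{Dist}(\bt)$. The Cauchy--Schwarz inequality alone gives $\VI(K,\bt)\le G\,\mathrm{Dist}(\bt)$. For Momentum and Adam, the constant $C_3$ of \cite{source} exceeds $2G\,\mathrm{Dist}(\bt)$ for every choice of hyperparameters. Thus \eqref{old} does not tell us when these two methods make \eqref{vi} small. Our first aim is to settle this question.

\subsubsection{Critical batch size}
The minimizer of an upper bound can be far from the minimizer of the quantity it bounds. Our second aim is to locate the batch size that minimizes the true worst-case SFO complexity. This requires lower bounds that hold uniformly in $K$ and $b$.

\subsection{Contribution}
Let $W(K,b)$ be the worst-case value of \eqref{vi}, and let $K(b)$ be the least $K$ with $W(K,b)\le\epsilon$. Table \ref{tab} lists the results.

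\begin{table}[ht]
\centering\small
\caption{Summary of Theorems \ref{thm:mom} and \ref{thm:adam}, which give the ranges of validity. Here $R$ is the initial distance, $\Phi$ and $\Phi_\infty$ are defined in \eqref{Phi}, $S=G+\sigma/\sqrt b$, and $A=\alpha+D^2(1-\beta_2)/\alpha$. For Adam, the constants $G,\sigma,D$ are per coordinate.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
& SGD ($\beta_1=0$) and Momentum & Adam\\
\midrule
$W(K,b)$ & $\dfrac{R^2}{2\alpha K}+\Phi(b)$
& $\displaystyle\frac dK\sum_{k=1}^K\min\Big\{GD,\ \frac{SD^2}{\alpha k}+SA+\frac{\alpha G}{1-\beta_1}\Big\}$\\[4mm]
$K(b)$ & $\dfrac{R^2}{2\alpha(\epsilon-\Phi(b))}$
& $\dfrac{dSD^2}{\alpha\epsilon}\log\dfrac{dGD}{\epsilon}$\\[4mm]
Critical batch & $[1,1+\beta_1]\cdot\dfrac{\alpha\sigma^2}{\epsilon-\Phi_\infty}$
& $1+\Big(\dfrac{d\sigma A}{\epsilon}\Big)^2$\\[4mm]
Sharpness & exact leading constants & up to absolute constants\\
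\bottomrule
\end{tabular}
\end{table}

\subsubsection{Effect of the learning rate and the hyperparameters}
Our upper bounds need weaker assumptions than \eqref{old}, and suitable parameters make them arbitrarily small. The lower bounds show that none of their terms can be removed. In the worst case, increasing $\beta_2$ toward one helps Adam, whereas increasing $\beta_1$ toward one has a cost proportional to $\alpha/(1-\beta_1)$. See Section \ref{sec:hyper}.

\subsubsection{Critical batch size}
For SGD, the formula of \cite{source} turns out to give the true minimizer when the initial distance is large. For Momentum, we identify the true minimizer in the same regime. For Adam, the answer has a different form. Noise enters through $b^{-1/2}$ instead of $b^{-1}$, so the critical batch size grows like $\epsilon^{-2}$. It is also not monotone in $\alpha$. See Section \ref{sec:cbs}.

\section{Nonconvex Optimization and Deep Learning Optimizers}
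\subsection{Nonconvex optimization in deep learning}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C>0$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

The objective is a possibly nonconvex loss $f(\bt)=\E[\ell_\xi(\bt)]$ on $\R^d$. Stationarity of $\bt^\star$ amounts to $\nabla f(\bt^\star)^\top(\bt^\star-\bt)\le0$ for every $\bt$, and \eqref{vi} averages the left-hand side along the trajectory. If $f$ is convex, then \eqref{vi} also bounds $K^{-1}\sum_{k}\E f(\bt_k)-f(\bt)$.

\subsection{Deep learning optimizers}
\subsubsection{Conditions}
A \emph{problem} consists of $f$, an oracle $\mathsf G_\xi$, a starting point $\bt_1$, and a comparison point $\bt$. We use the oracle model of \cite{source}.
\begin{enumerate}
\item[(C1)] The function $f$ is of class $C^1$.
\item[(C2)] The oracle is unbiased: $\E_\xi[\mathsf G_\xi(\cdot)]=\nabla f(\cdot)$.
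\item[(C3)] Step $k$ uses $\bm g_k=b^{-1}\sum_{j\in[b]}\mathsf G_{\xi_{k,j}}(\bt_k)$, where all $\xi_{k,j}$ are independent copies of $\xi$.
\end{enumerate}

\subsubsection{Momentum and Adam}
Let $\alpha>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, and $\bm m_0=\bm v_0=\bm0$. With operations taken coordinatewise, put
\[
\bm m_k=\beta_1\bm m_{k-1}+(1-\beta_1)\bm g_k,\qquad
\bm v_k=\beta_2\bm v_{k-1}+(1-\beta_2)\bm g_k^2 .
\]
The updates are
\[
\text{Momentum: }\ \bt_{k+1}=\bt_k-\alpha\bm m_k,\qquad
\text{Adam: }\ \bt_{k+1}=\bt_k-\alpha\,\frac{\bm m_k/(1-\beta_1^k)}{\sqrt{\bm v_k/(1-\beta_2^k)}},
\]
where $0/0:=0$. SGD is Momentum with $\beta_1=0$. These are the recursions analyzed in \cite[Appendix A]{source}. We number the starting point $1$ instead of $0$, which changes the sum in \eqref{vi} only by its end terms.

\subsubsection{Assumptions}
For SGD and Momentum, we fix $G,R>0$ and $\sigma\ge0$ and assume the following.
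\begin{enumerate}
\item[(M)] We have $\|\bt_1-\bt\|\le R$. Almost surely, for $k\in[K]$, we have $\|\nabla f(\bt_k)\|\le G$ and $\E_\xi\|\mathsf G_\xi(\bt_k)-\nabla f(\bt_k)\|^2\le\sigma^2$.
\end{enumerate}
For Adam, we fix $G_i,D_i>0$ and $\sigma_i\ge0$ for $i\in[d]$ and assume the following.
\begin{enumerate}
\item[(A)] For $k\in[K+1]$, we have $\E|\theta_{k,i}-\theta_i|^6\le D_i^6$. Almost surely, for $k\in[K]$, we have $|\partial_if(\bt_k)|\le G_i$ and $\E_\xi|\mathsf G_{\xi,i}(\bt_k)-\partial_if(\bt_k)|^2\le\sigma_i^2$.
\end{enumerate}
The assumptions of \cite{source} imply both (M) and (A), the latter with $G_i=G$, $\sigma_i=\sigma$, and $D_i=\mathrm{Dist}(\bt)$. We do not need bounded stochastic gradients, almost surely bounded iterates, a positive lower bound on $\bm v_k$, or any monotonicity.

Let $W(K,b)$ be the supremum of $\VI(K,\bt)$ over all problems that satisfy (C1)--(C3) and the relevant assumption. Under (M), the supremum also ranges over the dimension. Put
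\[
K(b):=\min\{K\ge1: W(K,b)\le\epsilon\},\qquad\min\emptyset:=\infty .
\]
A \emph{critical batch size} $b^\star$ is a positive integer at which $bK(b)$ is finite and minimal.

\section{Our Results}
Both theorems are proved in Appendix \ref{app}. Define
\begin{equation}\label{Phi}
\Phi(b):=\frac{\alpha\Big(\beta_1G+\sqrt{G^2+(1-\beta_1^2)\sigma^2/b}\Big)^2}{2(1-\beta_1^2)},\qquad
\Phi_\infty:=\frac{\alpha G^2}{2}\cdot\frac{1+\beta_1}{1-\beta_1}.
\end{equation}

\begin{thm}[SGD and Momentum]\label{thm:mom}
Under (C1)--(C3) and (M), the following hold for all $\alpha>0$ and $\beta_1\in[0,1)$.

{\em (i) [Worst case of VI]} For all $K,b\ge1$,
\[
W(K,b)\le\frac{R^2}{2\alpha K}+\Phi(b).
\]
If $K\ge343K_0$, where $K_0:=R/(\alpha G)+1/(1-\beta_1)+\sigma^2/(bG^2)$, then
\[
W(K,b)\ge\frac{R^2}{2\alpha K}+\Big(1-7(K_0/K)^{1/3}\Big)\Phi(b).
\]

{\em (ii) [Number of steps]} Let $\Phi_\infty<\epsilon\le10^{-4}GR$ and $\delta:=9(\epsilon/(GR))^{1/3}$. For all $b\ge1$, with $1/0:=\infty$,
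\[
\frac{R^2}{2\alpha(\epsilon-(1-\delta)\Phi(b))_+}\le K(b)\le
\left\lceil\frac{R^2}{2\alpha(\epsilon-\Phi(b))_+}\right\rceil .
\]

{\em (iii) [Minimization of SFO complexity]} Let $\sigma>0$ and $\epsilon>\Phi_\infty$. The function $b/(\epsilon-\Phi(b))_+$ has a unique minimizer $b^\circ$ on $(0,\infty)$, and
\[
\frac{\alpha\sigma^2}{\epsilon-\Phi_\infty}\le b^\circ\le(1+\beta_1)\frac{\alpha\sigma^2}{\epsilon-\Phi_\infty}.
\]
For all sufficiently large $R$, a critical batch size exists, and each one equals $\lfloor b^\circ\rfloor$ or $\lceil b^\circ\rceil$.
\end{thm}

\begin{thm}[Adam]\label{thm:adam}
Under (C1)--(C3) and (A), the following hold for all $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, and $0<\alpha\le\min_iD_i/8$.

{\em (i) [Worst case of VI]} For all $K,b\ge1$,
\[
W(K,b)\asymp\frac1K\sum_{i=1}^d\sum_{k=1}^K\min\left\{G_iD_i,\
\Big(G_i+\frac{\sigma_i}{\sqrt b}\Big)\Big(\alpha+\frac{D_i^2}{\alpha}\Big(\frac1k+1-\beta_2\Big)\Big)+\frac{\alpha G_i}{1-\beta_1}\right\}.
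\]
The upper bound holds for every $\alpha>0$.

{\em (ii) [Number of steps]} Let $(G_i,\sigma_i,D_i)=(G,\sigma,D)$ for all $i$. Put $S:=G+\sigma/\sqrt b$ and
\[
A:=\alpha+\frac{D^2(1-\beta_2)}{\alpha},\qquad
F(b):=SA+\frac{\alpha G}{1-\beta_1},\qquad
\bar K(b):=\frac{dSD^2}{\alpha\epsilon}\log\frac{dGD}{\epsilon}.
\]
There are absolute constants $0<c<1<C$ such that, for $0<\epsilon\le c\,dGD$ and $b\ge1$, we have $K(b)\ge c\bar K(b)$ and
\[
K(b)\le C\bar K(b)\ \text{ if } dF(b)\le c\epsilon,\qquad
K(b)=\infty\ \text{ if } dF(b)\ge C\epsilon .
\]

{\em (iii) [Minimization of SFO complexity]} In the setting of (ii), suppose also that $dF(\infty)\le c\epsilon/2$. Then a critical batch size exists, and each one satisfies
\[
b^\star\asymp1+\frac{d^2\sigma^2}{\epsilon^2}\Big(\alpha+\frac{D^2(1-\beta_2)}{\alpha}\Big)^2,
\qquad b^\star K(b^\star)\asymp b^\star\bar K(b^\star).
\]
\end{thm}

\subsection{Effect of the learning rate and the hyperparameters}\label{sec:hyper}
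For Momentum, $W(K,b)\to\Phi(b)$ as $K\to\infty$. This limit is proportional to $\alpha$, so the part of $C_3$ in \eqref{old} that does not vanish with $\alpha$ is unnecessary. The factor $1/(1-\beta_1)$ in $\Phi_\infty$ is unavoidable. For SGD, the upper bound in Theorem \ref{thm:mom}(i) is the classical one \cite{zinkevich,source}.

For Adam, $W(K,b)\asymp d\min\{GD,F(b)\}$ once $K$ is large. The term $SD^2(1-\beta_2)/\alpha$ reflects the ability of the second-moment estimate to decrease. Because of this term, reducing $\alpha$ with $\beta_2$ fixed eventually makes the guarantee worse. Minimizing over $\alpha$ and $b$ shows that the best attainable precision has order
\[
dGD\,\min\left\{1,\sqrt{\frac{1-\beta_2}{1-\beta_1}}\right\}.
\]
It is therefore not enough for both hyperparameters to be near one. When $\beta_1\ge\beta_2$, the trivial bound $dGD$ cannot be improved by more than a constant factor. When $1-\beta_2\le1/K$ and $\alpha=D/\sqrt K$, the upper bound gives $W(K,b)\lesssim dD(S\log(1+K)+G/(1-\beta_1))/\sqrt K$.

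\subsection{Critical batch size}\label{sec:cbs}
For SGD, $b^\circ=\alpha\sigma^2/(\epsilon-\alpha G^2/2)$, which is the value found in \cite{source}. If $\Phi_\infty$ is small compared with $\epsilon$, then momentum enlarges $b^\circ$ by a factor of at most about $1+\beta_1<2$. The much larger gains discussed in \cite{morwani} concern quadratic losses, with hyperparameters retuned for each $b$.

For Adam, the order of $b^\star$ does not depend on $\beta_1$, which affects only whether $\epsilon$ is attainable. The condition on $F(\infty)$ in Theorem \ref{thm:adam}(iii) is necessary up to a constant, by part (ii). When $\alpha\ge D\sqrt{1-\beta_2}$, we have $b^\star\asymp1+(d\sigma\alpha/\epsilon)^2$. This is a worst-case counterpart of the square-root scaling rule, which Malladi et al.\ \cite{malladi} derived from a diffusion approximation. Below this threshold the dependence reverses, and a smaller learning rate requires a larger batch.

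\section{Conclusion and Future Work}
We determined the worst case of the variational inequality measure, the number of steps, and the critical batch size. The results have exact leading constants for SGD and Momentum and are sharp up to absolute constants for unmodified Adam.

These are worst-case statements, and we report no experiments. The hard problems are smooth finite sums, but they depend on $K$, $b$, and the hyperparameters, and their curvature is not uniformly bounded. The lower bound for Adam concerns the class (A): its noisy examples satisfy the moment bound with constant $D_i$, and we do not claim an almost sure bound with that constant. Exact constants for Adam, and its sharp dependence on $d$ under a Euclidean variance bound, are left open.

\appendix
\section{Appendix}\label{app}
We write $\beta=\beta_1$, $a=1-\beta$, $s=\sigma/\sqrt b$, $x_k=\bt_k-\bt$, and $u_k=\nabla f(\bt_k)$, and we drop boldface. The symbol $\E_k$ denotes expectation given the samples drawn before step $k$, and $\|\cdot\|_q$ is the $L^q$ norm. The noise $\zeta_k=g_k-u_k$ satisfies $\E_k\zeta_k=0$ and $\E_k\|\zeta_k\|^2\le s^2$. In particular, $\E\langle x_k,u_k\rangle=\E\langle x_k,g_k\rangle$.

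\subsection{Lemmas}
Let $\xi$ be uniform on a finite set $\Xi$. A \emph{strategy} specifies $x_1$ and, for each $k\in[K]$ and each possible history $H=(\zeta_1,\dots,\zeta_{k-1})$, a vector $u_H$ with $\|u_H\|\le G$ and a mean-zero function $\mathsf N_H$ on $\Xi$ with variance at most $\sigma^2$. The optimizer receives $g_k=u_k+\zeta_k$, where $u_k=u_H$ and $\zeta_k=b^{-1}\sum_j\mathsf N_H(\xi_{k,j})$. The \emph{payoff} of the strategy is $\sum_{k\le K}\E\langle x_k,u_k\rangle$.

The first lemma turns a strategy into one fixed loss function. Interpolating prescribed gradients is a standard device for lower bounds; see, for example, \cite{drori}.

\begin{lem}\label{lem:real}
Consider a strategy for Momentum, or a one-dimensional strategy for Adam in which $g_1$ is deterministic and nonzero. After an arbitrarily small change of the vectors $u_H$ within the ball of radius $G$, the strategy is reproduced by an oracle $\mathsf G_\xi=\nabla\ell_\xi$ with smooth, compactly supported losses $\ell_\xi$. The iterates $x_1,\dots,x_{K+1}$ and the payoff change by arbitrarily small amounts.
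\end{lem}

\begin{proof}
There are finitely many histories, and the iterates depend continuously on the $u_H$. For Adam this holds because $g_1\ne0$ and $\beta_2>0$ give $v_k>0$.

Go through the histories in order of length. We perturb $u_H$ so that the iterates at the one-step extensions of $H$ differ from each other and from all iterates placed earlier. For Momentum, the next iterate is an injective affine function of $g_k$, so only finitely many values of $u_H$ are excluded. For Adam, the first step has a single outcome, at distance $\alpha$ from $x_1$. At later steps the next iterate is
\[
\varphi(g)=x_k-C_k\frac{\beta m_{k-1}+ag}{\sqrt{\beta_2v_{k-1}+(1-\beta_2)g^2}},\qquad C_k>0 .
\]
This function is real analytic and has different limits at $\pm\infty$, so it is neither constant nor periodic. Hence the equations $\varphi(u+\zeta)=\text{const}$ and $\varphi(u+\zeta)=\varphi(u+\zeta')$, with $\zeta\ne\zeta'$, have only isolated solutions $u$. These can be avoided.

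Distinct histories $H$ now have distinct iterates $x_H$. Put
\[
\ell_\xi(\bt+x)=\sum_H\chi(x-x_H)\langle u_H+\mathsf N_H(\xi),x-x_H\rangle,
\]
where $\chi$ is smooth, equals one near the origin, and has sufficiently small support. Then $\nabla\ell_\xi(\bt+x_H)=u_H+\mathsf N_H(\xi)$.
\end{proof}

The next inequality is standard; compare \cite{wu}.

\begin{lem}\label{lem:burk}
Let $Z$ be a function of finitely many independent random variables, and let $Z^{(i)}$ result from replacing the $i$-th by an independent copy. For $q\ge2$,
$\|Z-\E Z\|_q^2\le C_q\sum_i\|Z-Z^{(i)}\|_q^2$.
\end{lem}

\begin{proof}
Burkholder's inequality \cite{burk} and Minkowski's inequality give $\|\sum_iY_i\|_q^2\le C_q\sum_i\|Y_i\|_q^2$ for martingale differences $Y_i$. The $i$-th Doob martingale difference of $Z$ is the conditional expectation of $Z-Z^{(i)}$ given the first $i$ variables.
\end{proof}

\subsection{SGD and Momentum}
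\begin{proof}[Proof of Theorem \ref{thm:mom}]
(i) We use the auxiliary sequence $z_k=x_k-(\alpha\beta/a)m_{k-1}$ of \cite{ghadimi,yang}. It satisfies $z_1=x_1$ and $z_{k+1}=z_k-\alpha g_k$. Expanding $\|z_{k+1}\|^2$ gives
\begin{equation}\label{id}
\sum_{k=1}^K\langle x_k,g_k\rangle=\frac{\|x_1\|^2-\|z_{K+1}\|^2}{2\alpha}+\sum_{k=1}^K\Theta_k,\qquad
\Theta_k:=\frac\alpha2\|g_k\|^2+\frac{\alpha\beta}{a}\langle m_{k-1},g_k\rangle .
\end{equation}
The map $\mathsf T(t)=\sqrt{(\beta t+aG)^2+a^2s^2}$ is nondecreasing and $\beta$-Lipschitz on $[0,\infty)$. Its fixed point $r$ solves $(1+\beta)r^2=2\beta Gr+a(G^2+s^2)$. Therefore
\begin{equation}\label{fix}
r=\frac{\beta G+\sqrt{G^2+(1-\beta^2)s^2}}{1+\beta}\ge G,\qquad
\Phi:=\Phi(b)=\frac\alpha2(G^2+s^2)+\frac{\alpha\beta}{a}Gr .
\end{equation}

\emph{Upper bound.} We have $\E\|m_k\|^2\le\E\|\beta m_{k-1}+au_k\|^2+a^2s^2$, so $\|m_k\|_2\le\mathsf T(\|m_{k-1}\|_2)$. By induction, $\|m_k\|_2\le r$. Hence $\E\Theta_k\le\Phi$, and \eqref{id} gives the bound.

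\emph{Lower bound.} Let $\lambda=(K_0/K)^{1/3}\le1/7$, and put
\[
n=\lceil\lambda^2K\rceil,\qquad J=\lfloor(1-2\lambda)K/n\rfloor,\qquad T=K-Jn .
\]
Then $n\le2\lambda^2K$, $2\lambda K\le T\le3\lambda K$, and $J/a\le K_0/\lambda^2=\lambda K$. Take orthonormal vectors $\mathsf e_0,\dots,\mathsf e_J$ and $\mathsf e_{k,l}$ ($k\in[K]$, $l\in[N]$). Let $x_1=R\mathsf e_0$ and $\Xi=\{\pm1\}\times[N]$.

The first $Jn$ steps form $J$ blocks of length $n$. At such a step $k$, the sample $(\pm1,l)$ produces the noise $\pm\sigma\mathsf e_{k,l}$. At the first step of block $j$, take $u_k=G\mathsf e_j$. At its other steps, take $u_k=G\tilde m_{k-1}/\|\tilde m_{k-1}\|$, where $\tilde m_{k-1}$ is the contribution to $m_{k-1}$ of the gradients of block $j$. This vector is nonzero because its $\mathsf e_j$-component is positive. In the last $T$ steps there is no noise, and $u_k$ is the projection of $z_{Jn+1}/(\alpha T)$ onto the ball of radius $G$.

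With probability at least $1-Kb^2/N$, no batch contains an index $l$ twice. We work on this event. In the blocks, $\zeta_k$ then has norm $s$ and is orthogonal to $u_k$ and to all earlier gradients. Gradients from different blocks are orthogonal. After $i$ steps of a block, $\|\tilde m\|=\mathsf T^i(0)\ge(1-\beta^i)r$. So each block contributes at least $(n-1/a)\Phi$ to $\sum_k\Theta_k$. Moreover, $\|m_k\|\le r$ throughout, so $\Theta_k\ge-\Phi$ in the last $T$ steps. Orthogonality of the blocks also gives
\[
\|z_{Jn+1}\|\le R+\alpha\sqrt J\,(nG+\sqrt n\,s)\le\alpha GK(\lambda^3+\sqrt2\lambda+\lambda^{3/2})\le2\lambda\alpha GK\le\alpha GT .
\]
The projection is therefore inactive, and $z_{K+1}=0$. The right-hand side of \eqref{id} is at least
\[
\frac{R^2}{2\alpha}+(K-2T-J/a)\Phi\ge\frac{R^2}{2\alpha}+(1-7\lambda)K\Phi .
\]
Off the event, all quantities are bounded independently of $N$. Let $N\to\infty$ and apply Lemma \ref{lem:real}.

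(ii) The upper bound follows from (i). For the lower bound, suppose that $W(K,b)\le\epsilon$. Take $\|x_1\|=R$ and the constant gradient $\min\{G,R/(\alpha K)\}x_1/R$. Then $\Theta_k\ge0$, so \eqref{id} and Lemma \ref{lem:real} give $W(K,b)\ge\min\{GR/2,R^2/(2\alpha K)\}$. Hence $K\ge R^2/(2\alpha\epsilon)$.

Let $\sigma'\in[0,\sigma]$ be the largest noise level whose value $\Phi'$ of $\Phi(b)$ is at most $2\epsilon$. It exists because $\Phi_\infty<\epsilon$. By \eqref{fix}, $\Phi'\ge(\alpha/2)(G^2/a+\sigma'^2/b)$. So the corresponding $K_0'$ satisfies
\[
\frac{K_0'}{K}\le\frac{2\alpha\epsilon}{R^2}\Big(\frac{R}{\alpha G}+\frac{4\epsilon}{\alpha G^2}\Big)\le\frac{2.01\,\epsilon}{GR}.
\]
Part (i), applied with $\sigma'$, yields $\epsilon\ge R^2/(2\alpha K)+(1-\delta)\Phi'$. Since $\delta<1/2$, this forces $\Phi'<2\epsilon$, and hence $\sigma'=\sigma$. The lower bound on $K$ follows.

(iii) Put $P(t)=\Phi(1/t)$ and $\phi(t)=t(\epsilon-P(t))$, with $P(0)=\Phi_\infty$. Expanding the square in \eqref{Phi} shows that $tP(t)$ is strictly convex. Thus $\phi$ is strictly concave, with $\phi(0)=0$, $\phi'(0)>0$, and $\phi(t)\to-\infty$. It has a unique maximizer $t^\circ=1/b^\circ$, at which
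$\epsilon-\Phi_\infty=P(t^\circ)-P(0)+t^\circ P'(t^\circ)$. The bounds on $b^\circ$ follow from
\[
P'(t)=\frac{\alpha\sigma^2}{2}\Big(1+\frac{\beta G}{\sqrt{G^2+(1-\beta^2)\sigma^2t}}\Big)\in\frac{\alpha\sigma^2}{2}\,[1,1+\beta].
\]
By (ii), $R^2/(2\alpha bK(b))\le\phi(1/b)_++\delta\Phi(1)$ for all $b$. As $R\to\infty$, we have $\delta\to0$, and the left-hand side tends to $\phi(1/b)$ whenever this is positive. By strict concavity, the supremum of $\phi(1/b)_+$ over positive integers other than $\lfloor b^\circ\rfloor,\lceil b^\circ\rceil$ is strictly below its maximum over all positive integers. This proves the last claim.
\end{proof}

\subsection{Adam}
Until the final proof we consider one coordinate and omit its index. Put
\[
S=G+s,\qquad c_k=1-\beta^k,\qquad w_k=\frac{1-\beta_2}{1-\beta_2^k},\qquad w_{k,j}=w_k\beta_2^{k-j}\quad(j\le k).
\]
With $h_0=0$, Adam reads
\[
x_{k+1}=x_k-\frac{\alpha m_k}{c_kh_k},\qquad
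h_k^2=(1-w_k)h_{k-1}^2+w_kg_k^2=\sum_{j\le k}w_{k,j}g_j^2 .
\]
The weights $w_{k,j}$ sum to one over $j$. Since $1/w_k=\sum_{j=0}^{k-1}\beta_2^j$, the sequence $w_k$ decreases, and
\begin{equation}\label{w}
\max\{1/k,\,1-\beta_2\}\le w_k\le1/k+1-\beta_2 .
\end{equation}
We have $\E_kg_k^2\le S^2$, so $\E h_k^2\le S^2$ and $\E m_k^2\le S^2$. If $h_k=0$, then $g_k=m_k=0$. Let $F=F(b)$ be as in Theorem \ref{thm:adam}(ii), and write
\[
\psi_k=\min\{GD,\ F+SD^2/(\alpha k)\}.
\]

\subsubsection{Upper bound}
The first lemma controls the effect of momentum. As in \cite{ward,defossez}, we compare $h_k$ with a quantity known before step $k$.

\begin{lem}\label{lem:kin}
Let $1-\beta_2\le a/100$ and $100/a\le n<K$. Put $I=\{n+1,\dots,K\}$ and $\Omega=1+\sum_{k\in I}w_k$. Then
\[
\sum_{k\in I}\E\frac{m_k^2}{h_k}\lesssim K(G+aS)+S\sqrt{K\Omega}.
\]
\end{lem}

\begin{proof}
Let $\vartheta=G+S\sqrt{\Omega/K}$. By \eqref{w}, $w_k\le a/50$ on $I$.

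\emph{Step 1: blocks.} Split $[K]$ into at most $3Kw_K$ intervals $\mathcal B$, each of length at most $1/w_K$. For $j\le k$ in the same interval, $\beta_2^{k-j}\ge(1-w_K)^{1/w_K-1}\ge1/3$. Also, $m_l^2\le a\sum_{j\le l}\beta^{l-j}g_j^2$ and $a/(1-\beta/\beta_2)\le2$, so
$\sum_{l\le k}\beta_2^{k-l}m_l^2\le2\sum_{j\le k}\beta_2^{k-j}g_j^2$. Hence, for $k\in\mathcal B$,
\begin{equation}\label{block}
h_k^2\ge\frac{w_K}{3}\sum_{j\in\mathcal B,\,j\le k}g_j^2,\qquad
h_k^2\ge\frac{w_K}{6}\sum_{j\in\mathcal B,\,j\le k}m_j^2 .
\end{equation}
For nonnegative numbers $y_k$ we have $\sum_ky_k/\sqrt{y_1+\dots+y_k}\le2\sqrt{\sum_ky_k}$. With the first inequality in \eqref{block}, this gives $\sum_{k\in\mathcal B}\E[g_k^2/h_k]\lesssim S/w_K$. Therefore
\begin{equation}\label{gh}
\sum_{k\le K}\E[g_k^2/h_k]\lesssim KS .
\end{equation}

\emph{Step 2: small $h_k$.} Fix $t>0$. In each interval, apply the second inequality in \eqref{block} at the last $k$ with $h_k\le t$. This gives $\sum_{k\le K}m_k^2\bm1\{h_k\le t\}\le18Kt^2$. Summing over the levels $t=2^{-i}\vartheta$, $i\ge0$, we get
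\begin{equation}\label{small}
\sum_{k\le K}\frac{m_k^2}{h_k}\bm1\{h_k\le\vartheta\}\lesssim K\vartheta=KG+S\sqrt{K\Omega}.
\end{equation}

\emph{Step 3: large $h_k$.} Put
\[
P_k=\frac1{\max\{h_k,\vartheta\}},\qquad
\tilde P_k=\frac1{\max\{\sqrt{1-w_k}\,h_{k-1},\vartheta\}},\qquad Q_k=\tilde P_k-P_k .
\]
On $I$ we have $0\le Q_k\le\tilde P_k\le(1+w_k)P_{k-1}$, so $\sum_IQ_k\le\Omega/\vartheta$. Expanding $m_k^2$ gives
\[
m_k^2P_k\le\beta^2m_{k-1}^2\tilde P_k+2\beta a\,m_{k-1}g_k\tilde P_k+2a|m_{k-1}g_k|Q_k+a^2g_k^2P_k .
\]
The number $\tilde P_k\le1/G$ is known before step $k$. Hence
\begin{align*}
2\beta\,\E_k[m_{k-1}g_k\tilde P_k]&\le2G|m_{k-1}|\tilde P_k\le\tfrac14m_{k-1}^2\tilde P_k+4G,\\
2\,\E_k[|m_{k-1}g_k|Q_k]&\le2S|m_{k-1}|(\tilde P_k\E_kQ_k)^{1/2}\le\tfrac14m_{k-1}^2\tilde P_k+4S^2\E_kQ_k .
\end{align*}
Since $(\beta^2+a/2)(1+w_k)\le1-a/4$, we obtain
\[
\E[m_k^2P_k]\le(1-a/4)\E[m_{k-1}^2P_{k-1}]+4aG+4aS^2\E Q_k+a^2\E[g_k^2/h_k].
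\]
Splitting $m_n$ into the contributions of the $u_j$ and of the orthogonal $\zeta_j$ gives $\E m_n^2\le2G^2+2as^2$. Sum the last display over $I$ and use \eqref{gh}:
\[
\sum_{k\in I}\E[m_k^2P_k]\lesssim\frac{G^2+as^2}{a\vartheta}+KG+\frac{S^2\Omega}{\vartheta}+aKS
\lesssim K(G+aS)+S\sqrt{K\Omega}.
\]
Together with \eqref{small}, this proves the lemma.
\end{proof}

\begin{lem}\label{lem:up}
Under (A), for every $\alpha>0$, we have $\sum_{k\le K}\E[x_ku_k]\lesssim\sum_{k\le K}\psi_k$.
\end{lem}

\begin{proof}
Each term on the left is at most $GD$, so we may assume $F<GD/100$. Then $\alpha/a<D/100$ and $1-\beta_2<\alpha/(100D)<a/100$. Let $n=\lceil SD/(\alpha G)\rceil\ge100/a$. For $k\le n$ we have $\psi_k\ge GD/2$, which takes care of the first $n$ terms.

Suppose that $K>n$, and define $I$ and $\Omega$ as in Lemma \ref{lem:kin}. We have $\sum_{k\le n}\psi_k\ge SD^2/(2\alpha)$. We also have $\psi_k\ge SD^2w_k/(2\alpha)$ on $I$, and $\psi_k\ge F$ for all $k$. It therefore suffices to show that
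\begin{equation}\label{goal}
\sum_{k\in I}\E[x_kg_k]\lesssim SD^2\Omega/\alpha+K\alpha S+K\alpha G/a .
\end{equation}
Following \cite{alacaoglu}, write $g_k=m_k+(\beta/a)(m_k-m_{k-1})$ and sum by parts. Expanding $x_{k+1}^2$ to evaluate $x_km_k$, we find
\begin{equation}\label{three}
\sum_{k\in I}x_kg_k=\sum_{k\in I}\frac{c_kh_k}{2\alpha}(x_k^2-x_{k+1}^2)
+\frac{\alpha(1+\beta)}{2a}\sum_{k\in I}\frac{m_k^2}{c_kh_k}
+\frac\beta a(x_{K+1}m_K-x_{n+1}m_n).
\end{equation}
The last term has expectation at most $2DS/a\le SD^2/\alpha$. The middle term obeys the bound in \eqref{goal} by Lemma \ref{lem:kin}, because $c_k\ge1/2$ on $I$ and
\[
(\alpha/a)S\sqrt{K\Omega}\le DS\sqrt{K\Omega}\le K\alpha S+SD^2\Omega/\alpha .
\]

For the first term, let $q_k=(h_k-h_{k-1})_+$. Summation by parts gives
\[
\sum_{k\in I}c_kh_k(x_k^2-x_{k+1}^2)\le c_nh_nx_{n+1}^2+\sum_{k\in I}(c_k-c_{k-1})h_kx_k^2+\sum_{k\in I}q_kx_k^2 .
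\]
By the Cauchy--Schwarz inequality, the first two terms on the right have total expectation at most $SD^2$. Put $\Delta_k=(\sqrt{h_k}-\sqrt{h_{k-1}})_+$. Then $q_kh_k\le w_kg_k^2$ and $q_k\le2\sqrt{h_k}\,\Delta_k$, so $q_k^3\le4w_kg_k^2\Delta_k^2$. The arithmetic--geometric mean inequality for three numbers yields
\[
3q_kx_k^2\le\frac{w_kx_k^6g_k^2}{D^4S}+4D^2\sqrt S\,\Delta_k .
\]
Since $x_k$ is known before step $k$, we have $\E[x_k^6g_k^2]\le D^6S^2$. Since $\sqrt{h_k}\ge(1-w_k)\sqrt{h_{k-1}}$, we have
$\sum_I\Delta_k\le\sqrt{h_K}+\sum_Iw_k\sqrt{h_{k-1}}$, whose expectation is at most $\sqrt S\,\Omega$. Thus $\sum_I\E[q_kx_k^2]\le2SD^2\Omega$, and \eqref{goal} follows.
\end{proof}

\subsubsection{Lower bound}
Assume $\alpha\le D/8$ and take $\Xi=[2b]$. Call a one-dimensional strategy \emph{admissible} if $g_1$ is deterministic and nonzero and $\|x_k\|_6<D$ for all $k\in[K+1]$. Let $V$ be the supremum of the payoffs of admissible strategies. We set $\operatorname{sign}0=1$.

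\begin{lem}\label{lem:pulse}
We have {\em (a)} $V\gtrsim\min\{KGD,GD^2/\alpha\}$ and {\em (b)} $V\gtrsim K\min\{GD,\alpha G/a\}$.
\end{lem}

\begin{proof}
No noise is needed. For any run of consecutive steps, numbered $1,\dots,N$, put $\mathsf d_j=x_j-x_{j+1}$ and $\Gamma_j=g_1+\dots+g_j$. Then
\begin{equation}\label{abel}
\sum_{j\le N}x_jg_j=\sum_{j\le N}\mathsf d_j\Gamma_j+x_{N+1}\Gamma_N .
\end{equation}

(a) Let $T=\lfloor D/(4\alpha)\rfloor\ge D/(8\alpha)$ and $x_1=3D/4$. Take $g_k=G$ for $k\le T$, and $g_k=\max\{-G,-\beta m_{k-1}/a\}$ afterwards. Then $m_k\ge0$, and $m_k=0$ for $k\ge2T$. As long as $m_k>0$, all gradients so far have modulus $G$, so $h_k=G$. Thus $0\le\mathsf d_k\le\alpha$, with $\mathsf d_k=\alpha$ for $k\le T$, and $x_k\in[D/4,3D/4]$. Moreover, $\Gamma_k=\sum_{j\le k}m_j+\beta m_k/a\ge0$. If $K\le T$, the payoff is at least $KGD/4$. Otherwise it is at least $\alpha GT^2/2$ by \eqref{abel}.

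(b) By (a), we may assume $K>4D/\alpha\ge32$. A \emph{$T$-pulse} starts with zero momentum at a point $x\ge0$. It consists of $T$ gradients $G$ followed by $T$ gradients $-\beta^TG$. For $x<0$, all signs are reversed, which does not affect $h_k$; we describe the case $x\ge0$. During the pulse, $0\le m\le aTG$ and $\Gamma_j\ge0$. At its end, $m=0$ and $\Gamma_{2T}=T(1-\beta^T)G\le aT^2G$. If $\mathsf L=\sum_j\mathsf d_j$, the final position has modulus $||x|-\mathsf L|\le\max\{|x|,\mathsf L\}$. We start at $x_1=0$ and use zero gradients after the last complete pulse.

First consider a sequence of $1$-pulses. The iterate moves only at odd $k$. There $G/\sqrt2\le h_k\le G$, because the odd indices carry at least half of the weight. Since $a\le c_k\le1$, we get $\alpha a\le\mathsf L\le\sqrt2\alpha<D$. One pulse pays $\beta G\mathsf L+aG|x|\ge0$. The next starting point $x'$ satisfies $|x|+|x'|\ge\mathsf L$, so two consecutive pulses pay at least $G\mathsf L$. Hence $V\ge\lfloor K/4\rfloor\alpha aG$. This proves (b) when $a>1/96$.

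Now let $a\le1/96$. Put $\mu=\alpha a/c_K$, so that $\max\{\alpha a,\alpha/K\}\le\mu\le\alpha/(1+\beta)\le D/9$. Let
\[
T=\Big\lfloor\min\big\{1/(96a),\sqrt{D/(9\mu)}\big\}\Big\rfloor\in[1,K/6].
\]
Use $1$-pulses for the first $2\lceil K/4\rceil$ steps and $T$-pulses afterwards. At least $K/3$ steps remain, so there are at least $K/(12T)$ complete $T$-pulses. During them, $G/2\le h_k\le G$ and $c_K/2\le c_k\le c_K$. Hence $\mathsf d_j\le4\mu T$ and $\mathsf L\le8\mu T^2<D$, so the strategy is admissible. At step $j\le T$ of a pulse, $m=(1-\beta^j)G\ge ajG/2$, so $\mathsf d_j\ge\mu j/2$. By \eqref{abel}, each $T$-pulse pays at least
\[
\mu GT^3/6-8\mu T^2\cdot aT^2G\ge\mu GT^3/12 .
\]
Thus $V\gtrsim KG\mu T^2\gtrsim KG\min\{\mu/a^2,D\}\ge KG\min\{\alpha/a,D\}$.
\end{proof}

The next lemma supplies the terms that depend on $b$ and $\beta_2$. The iterate is made to follow a slowly oscillating target, moving inward while $h_k$ is large and outward while $h_k$ is small. The idea of exploiting a nonmonotone $h_k$ is due to \cite{reddi}. Here $h_k$ is driven by mini-batch noise that may be much larger than $G$, and no projection is available to confine the iterates.

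\begin{lem}\label{lem:track}
There is an absolute constant $\eta\in(0,1)$ with the following property. Let $\nu>0$ and $\kappa=\eta\alpha G/(\nu D)$. Suppose that
\begin{equation}\label{hyp}
\alpha/a\le\eta D,\qquad\alpha\nu\le\eta GD,\qquad K\kappa\ge1,
\end{equation}
and that one of the following holds:
\[
\text{\em (I) }\ \nu=G/2;\qquad\qquad\text{\em (II) }\ 8G\le\nu\le s/2\ \text{ and }\ 1-\beta_2\le\kappa .
\]
Then $V\gtrsim K\alpha\nu+(\nu D^2/\alpha)\sum_{k\le K}\min\{w_k,\kappa\}$.
\end{lem}

\begin{proof}
We take $\eta$ small. Implicit constants do not depend on $\eta$ until it is fixed at the end. The letter $q$ denotes any exponent in $[1,36]$. Put
\[
L=\nu/G\ge\tfrac12,\qquad\omega_k=\min\{w_k,\kappa\},\qquad\tau_k=\sum_{j=1}^k\omega_j,\qquad n=\lceil1/a\rceil+1\le3/a .
\]
By \eqref{hyp} and \eqref{w},
\begin{equation}\label{cons}
\kappa/a\le2\eta^2,\qquad1/K\le\kappa\le\eta^2/L^2,\qquad\tau_K\ge1,\qquad n\le K/2,\qquad K\ge D/\alpha .
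\end{equation}

\emph{Step 1: gradient magnitudes.} Define
\[
p_k=\nu\big(1+\tfrac18\sin\tau_k\big)\quad(k\ge0),\qquad\Lambda_k=p_{k-1}^2+(p_k^2-p_{k-1}^2)/w_k\quad(k\ge1).
\]
Since $|p_k^2-p_{k-1}^2|\le\frac9{32}\nu^2w_k$, we have $\nu^2/4\le\Lambda_k\le2\nu^2$. Also $p_k^2=\sum_{j\le k}w_{k,j}\Lambda_j$.

In case (I), let $\gamma_k=\sqrt{\Lambda_k}\in[G/4,G]$. In case (II), let $B_k$ be the number of samples in batch $k$ that equal $1$. It is binomial with mean $1/2$ and variance in $[1/4,1/2]$, and $\E\exp(B_k)\le3$. Put $\gamma_1=G$ and
\[
\gamma_k=G+\lambda_k(B_k-\tfrac12),\qquad\lambda_k=\sqrt{(\Lambda_k-G^2)/\operatorname{Var}B_k}\qquad(k\ge2).
\]
The random part is the batch average of $\lambda_k(b\bm1\{\xi=1\}-\frac12)$, which has mean zero and variance at most $2b\nu^2\le\sigma^2$. For $k\ge2$ we have $\E\gamma_k^2=\Lambda_k$. Because $B_k$ is an integer, we also have the sure bound $|\gamma_k|\ge\lambda_k/2-G\ge\nu/5$.

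In both cases the $\gamma_k$ are independent, $G/4\le\E\gamma_k\le G$, and $\|\gamma_k\|_{2q}\lesssim\nu$. We will take $g_k=\varsigma_k\gamma_k$, with a sign $\varsigma_k$ known before step $k$. The signs do not affect $h_k$. In case (I), $h_k=p_k$. In case (II), we use $w_{k,1}\le1/2$, $\sum_jw_{k,j}^2\le w_k$, and Lemma \ref{lem:burk} to get
\begin{equation}\label{hk}
h_k\ge\nu/8,\qquad\|h_k^2-p_k^2\|_q\lesssim\nu^2\sqrt{w_k}\qquad(k\ge2).
\end{equation}
Here the deterministic term $j=1$ contributes at most $2\nu^2w_k$ to $|h_k^2-p_k^2|$. Finally,
\[
|m_k|\le\bar m_k:=a\sum_{j\le k}\beta^{k-j}|\gamma_j|,\qquad\|\bar m_k\|_q\lesssim c_k\nu .
\]
The first step has length $\alpha$, so $\|x_{k+1}-x_k\|_q\lesssim\alpha$ for every $k$.

\emph{Step 2: signs.} Put
\[
r_k=\frac1{c_kp_k},\qquad\rho_k=a\sum_{j\ge0}\beta^jr_{k+j},\qquad z_k=x_k-\frac{\alpha\beta}{a}\rho_km_{k-1}.
\]
From $\rho_k=ar_k+\beta\rho_{k+1}$ we obtain
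\begin{equation}\label{z}
z_{k+1}=z_k-\alpha\rho_kg_k+e_k,\qquad e_k:=\frac{\alpha m_k}{c_k}\Big(\frac1{p_k}-\frac1{h_k}\Big).
\end{equation}
Choose $U\in\{0,D/4\}$ and define
\[
t_k=U(1+\cos\tau_{k-1}),\qquad x_1=t_1,\qquad y_k=z_k-t_k,\qquad\varsigma_k=\operatorname{sign}y_k .
\]
This completes the strategy. Note that $|t_{k+1}-t_k|\le D\omega_k\le\eta\alpha/L$.

For $k\ge n$, we have $c_k\ge1/2$ and $1/(2\nu)\le\rho_k\le3/\nu$. Consequently,
\begin{equation}\label{init}
\|x_k-t_k\|_6\lesssim\alpha/a\ \ (k\le n),\qquad\|x_k-z_k\|_6\lesssim\alpha/a\ \ (k\ge n),\qquad\|y_n\|_6\lesssim\alpha/a .
\end{equation}
For $k\ge n$ we also have $|e_k|\le\bar e_k:=C\alpha\nu^{-3}\bar m_k|h_k^2-p_k^2|$, which depends only on the $\gamma_j$. In case (I), $\bar e_k=0$. In case (II), \eqref{w}, \eqref{cons}, and \eqref{hk} give
\begin{equation}\label{e}
\|\bar e_k\|_2\lesssim\alpha\sqrt{w_k}\le\alpha(k^{-1/2}+\eta/L).
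\end{equation}

\emph{Step 3: admissibility.} We claim that
\begin{equation}\label{y}
\|y_k\|_6\lesssim\alpha/a+\alpha L\le2\eta D\qquad(n\le k\le K+1).
\end{equation}
Let $X_k=-\alpha\rho_k\gamma_k+\bar e_k+\eta\alpha/L$. For $y\ge0$ and real $v$, we have $|y-v|\le\max\{y,2|v|\}-v$. So \eqref{z} gives
$|y_{k+1}|\le\max\{|y_k|,2\alpha\rho_k|\gamma_k|\}+X_k$. Iterating this recursion, as for a queue \cite{lindley}, gives
\begin{equation}\label{queue}
|y_{k+1}|\le|y_n|+\max_{n\le j\le k}\Big(2\alpha\rho_j|\gamma_j|+\sum_{l=j}^kX_l\Big).
\end{equation}
Let $J\subset\{n,\dots,K\}$ be an interval. Since $\rho_l\E\gamma_l\ge1/(8L)$, \eqref{e} shows that, for small $\eta$,
\begin{equation}\label{mean}
\sum_{l\in J}\E X_l\le-\frac{\alpha|J|}{16L}+C\alpha\sqrt{|J|}.
\end{equation}
By H\"older's inequality, resampling $\gamma_i$ changes $\bar e_l$, for $l\ge i$, by $O(\alpha(a\beta^{l-i}+w_{l,i}))$ in $L^{18}$. It therefore changes $\sum_JX_l$ in $L^{18}$ by at most a constant times
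\[
\alpha\Big(\bm1\{i\in J\}+\sum_{l\in J,\,l\ge i}\big(a\beta^{l-i}+(1-\beta_2)\beta_2^{l-i}+1/l\big)\Big).
\]
The two geometric kernels have norm at most $1$ on $\ell^2$. The kernel $\bm1\{i\le l\}/l$ has norm at most $2$, by Hardy's inequality. So the displayed sequence, indexed by $i$, has $\ell^2$ norm at most $5\alpha\sqrt{|J|}$. Lemma \ref{lem:burk} gives
\begin{equation}\label{fluc}
\Big\|\sum_{l\in J}(X_l-\E X_l)\Big\|_{18}\lesssim\alpha\sqrt{|J|}.
\end{equation}

Fix $k$ and a power of two $N$. With $C$ as in \eqref{mean}, put
\[
Y_N=C\alpha\sqrt N+\max_{n\le j\le k,\ k-j<N}\Big(2\alpha\rho_j|\gamma_j|+\Big|\sum_{l=j}^k(X_l-\E X_l)\Big|\Big).
\]
Form dyadic intervals by counting backward from $k$. Each interval $\{j,\dots,k\}$ is a disjoint union of dyadic intervals, at most one of each length $2^i\le N$. At most $N/2^i$ dyadic intervals of length $2^i$ occur. By \eqref{fluc},
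\[
\|Y_N\|_{18}\lesssim\alpha\sqrt N+\alpha N^{1/18}+\alpha\sum_{2^i\le N}(N/2^i)^{1/18}2^{i/2}\lesssim\alpha\sqrt N .
\]
Group the intervals in \eqref{queue} by the condition $N/2<k-j+1\le N$. Then \eqref{mean} gives
\[
|y_{k+1}|\le|y_n|+\sum_N\big(Y_N-\alpha N/(32L)\big)_+ .
\]
For $Y\ge0$ and $v>0$, we have $(Y-v)_+\le\min\{Y,Y^3/v^2\}$. Hence the sum over powers of two has $L^6$ norm at most a constant times
$\alpha\sum_N\min\{\sqrt N,L^2/\sqrt N\}\lesssim\alpha L$.
This proves \eqref{y}. With \eqref{init}, it gives $\|x_k\|_6\le D/2+O(\eta D)<D$. The strategy is admissible.

We have $y_ku_k=|y_k|\E\gamma_k\ge G|y_k|/4$. By \eqref{init}, the payoff is at least
\[
\sum_{k=n}^K\big(t_k\E u_k+\tfrac G4\E|y_k|\big)-nGD-O(K\alpha G/a).
\]
Here $nGD\lesssim GD^2/\alpha$. Both error terms are $O(V)$, by Lemma \ref{lem:pulse}, \eqref{hyp}, and \eqref{cons}. Therefore
\begin{equation}\label{pay}
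\sum_{k=n}^K\big(t_k\E u_k+\tfrac G4\E|y_k|\big)\lesssim V .
\end{equation}

\emph{Step 4: the bound $K\alpha\nu\lesssim V$.} If $L\le1/a$, this follows from Lemma \ref{lem:pulse}(b). Otherwise $L>1$, we are in case (II), and $\|y_k\|_2\lesssim\alpha L$. Take $U=0$. We have $\E(\alpha\rho_kg_k)^2\ge\alpha^2/16$, so squaring \eqref{z} gives
\[
\E y_{k+1}^2-\E y_k^2\ge\frac{\alpha^2}{32}-\frac{6\alpha}{L}\E|y_k|-2\|y_k\|_2\|e_k\|_2-\|e_k\|_2^2 .
\]
By \eqref{cons}, $\sum_{k\le K}\sqrt{w_k}\le2\sqrt K+\eta K/L\le3\eta K/L$ and $\E y_{K+1}^2\lesssim\eta^2\alpha^2K$. Summing over $n\le k\le K$ and using \eqref{e}, we obtain
\[
\frac{6\alpha}{L}\sum_{k=n}^K\E|y_k|\ge\Big(\frac1{64}-O(\eta)\Big)\alpha^2K .
\]
For small $\eta$, \eqref{pay} now gives $K\alpha\nu=K\alpha LG\lesssim V$.

\emph{Step 5: the bound $M:=\nu D^2\tau_K/\alpha\lesssim V$.} Take $U=D/4$. By \eqref{z}, $\sum_{k=n}^Kt_k\E u_k=\Sigma_1+\Sigma_2+\Sigma_3$, where
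\[
\Sigma_1=\sum_{k=n}^K\frac{t_k(t_k-t_{k+1})}{\alpha\rho_k},\qquad
\Sigma_2=\sum_{k=n}^K\frac{t_k(\E y_k-\E y_{k+1})}{\alpha\rho_k},\qquad
\Sigma_3=\sum_{k=n}^K\frac{t_k\E e_k}{\alpha\rho_k}.
\]
For $k\ge n$ and $j\ge0$, we have $|r_{k+j+1}-r_{k+j}|\lesssim(a\beta^k+\omega_k)/\nu$ and $|r_{k+j}-1/p_k|\lesssim(\beta^k+j\kappa)/\nu$. Averaging with the weights $a\beta^j$ gives
\begin{equation}\label{rho}
|1/\rho_{k+1}-1/\rho_k|\lesssim\nu(a\beta^k+\omega_k),\qquad|1/\rho_k-p_k|\lesssim\nu(\beta^k+\kappa/a).
\end{equation}
By the first bound, the maximum and the total variation of $t_k/\rho_k$ on $\{n,\dots,K\}$ are $O(D\nu\tau_K)$. Summation by parts and \eqref{y} give $|\Sigma_2|\lesssim\eta M$.

In case (I), $\Sigma_3=0$. In case (II), $\tau_K\ge\max\{1,K(1-\beta_2)\}$, so $\sum_{k\le K}\sqrt{w_k}\le3\sqrt{K\tau_K}$. By \eqref{e},
\[
|\Sigma_3|\lesssim D\nu\sqrt{K\tau_K}\le\eta M+K\alpha\nu/\eta .
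\]

By the second bound in \eqref{rho}, replacing $1/\rho_k$ with $p_k$ changes $\Sigma_1$ by $O(M\kappa/a)=O(\eta M)$. Now use $t_k-t_{k+1}=U\int_{\tau_{k-1}}^{\tau_k}\sin\tau\,d\tau$. The mesh is at most $\kappa\le2\eta^2$, and $\tau_{n-1}\le n\kappa\le6\eta^2$. Hence
\[
\Sigma_1=\frac{\nu U^2}{\alpha}\int_0^{\tau_K}\big(1+\tfrac18\sin\tau\big)(1+\cos\tau)\sin\tau\,d\tau+O(\eta M).
\]
The integral equals
\[
\frac{4-(1+\cos\tau_K)^2}{2}+\frac18\int_0^{\tau_K}(1+\cos\tau)\sin^2\tau\,d\tau ,
\]
which is $\gtrsim\tau_K$ because $\tau_K\ge1$. We now fix $\eta$ small enough. Then \eqref{pay} gives $M\lesssim V+K\alpha\nu/\eta$, and Step 4 completes the proof.
\end{proof}

\begin{lem}\label{lem:low}
We have $V\gtrsim\sum_{k\le K}\psi_k$.
\end{lem}

\begin{proof}
If $\alpha/a>\eta D$ or $K<D/(\eta\alpha)$, then Lemma \ref{lem:pulse} gives $V\gtrsim KGD$, which suffices. Assume that neither holds, and put
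\[
\Psi(\nu)=\sum_{k\le K}\min\{GD,\ \nu(\alpha+D^2w_k/\alpha)\}.
\]
This function is nondecreasing and subadditive. By \eqref{w}, $\sum_k\psi_k\le K\alpha G/a+2\Psi(S)$. By Lemma \ref{lem:pulse}(b), it remains to show that $\Psi(S)\lesssim V$.

Since $\nu D^2\kappa/\alpha=\eta GD$, Lemma \ref{lem:track} gives $\Psi(\nu)\lesssim V$ whenever it applies. Case (I) applies, so $\Psi(G/2)\lesssim V$. Let
\[
\nu_1=\min\Big\{\frac s2,\ \frac{\eta GD}{\alpha},\ \frac{\eta\alpha GK}{D},\ \frac{\eta\alpha G}{D(1-\beta_2)}\Big\}.
\]
If $\nu_1\ge8G$, then case (II) applies to $\nu_1$. Otherwise $\Psi(\nu_1)\le16\Psi(G/2)$. Either way, $\Psi(\nu_1)\lesssim V$.

If $\nu_1=s/2$, then $\Psi(S)\le2\Psi(G/2)+2\Psi(\nu_1)$. If $\nu_1$ is one of the other three values, then \eqref{w} gives $\nu_1(\alpha+D^2w_k/\alpha)\ge\eta GD$ for all $k\le K$. In that case $\Psi(S)\le KGD\le\Psi(\nu_1)/\eta$.
\end{proof}

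\begin{proof}[Proof of Theorem \ref{thm:adam}]
(i) For the upper bound, sum Lemma \ref{lem:up} over the coordinates. For the lower bound, apply Lemmas \ref{lem:low} and \ref{lem:real} to each coordinate. The strict inequality $\|x_k\|_6<D_i$ survives a small perturbation. Add the resulting one-dimensional losses. Adam acts on this separable loss one coordinate at a time, so (A) holds and the payoffs add.

(ii) Let $k_0=SD/(\alpha G)\ge8$ and $\mathcal L(t)=t^{-1}\log(1+t)$. We have $K^{-1}\sum_{k\le K}\min\{1,k_0/k\}\asymp\mathcal L(K/k_0)$, so (i) becomes
\[
W(K,b)\asymp d\min\{GD,F(b)\}+dGD\,\mathcal L(K/k_0).
\]
The function $\mathcal L$ decreases from $1$ to $0$. For $0<p\le1/2$, the solution of $\mathcal L(t)=p$ satisfies $t\asymp p^{-1}\log(1/p)$. Applying this with $p$ a constant multiple of $\epsilon/(dGD)$ gives the two bounds in terms of $\bar K(b)$. If $dF(b)\ge C\epsilon$, then the first term alone forces $W(K,b)>\epsilon$ for every $K$, provided that $c$ is small and $C$ is large.

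(iii) We have $F(b)=F(\infty)+\sigma A/\sqrt b$. Put
\[
b_1=\max\big\{1,\lceil(2d\sigma A/(c\epsilon))^2\rceil\big\}.
\]
Then $dF(b_1)\le c\epsilon$, so $K(b_1)\le C\bar K(b_1)$ and a minimizer $b^\star$ exists. Since $K(b^\star)$ is finite, (ii) gives $b^\star\ge\max\{1,(d\sigma A/(C\epsilon))^2\}$.

The quantity $b\bar K(b)$ is proportional to $Gb+\sigma\sqrt b$. For $b\ge b_1$, therefore,
\[
bK(b)\ge c\sqrt{b/b_1}\;b_1\bar K(b_1).
\]
It follows that $b^\star\le(C/c)^2b_1$. Thus $b^\star\asymp b_1$. Finally, $c\,b^\star\bar K(b^\star)\le b^\star K(b^\star)\le Cb_1\bar K(b_1)\lesssim b^\star\bar K(b^\star)$.
\end{proof}

\end{document}
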